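# The price of universal investment against feedback policies in markets with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax regret of investment against stationary rebalancing policies in an $m$-asset market with proportional transaction costs and bounded relative price moves. The comparison class consists of all policies that trade into a fixed Hilbert-metric ball inside the simplex and are $L$-Lipschitz in that metric. The case $L=1$ contains the two-asset interval policies with end-points in this ball. In this case the regret over $n$ periods has exact order $n^{1/3}(\log n)^{2/3}$ for $m=2$, and $n^{1-2/(3(m-1))}$ for $m\ge3$. For $1<L\le2$ a further term of exact order $(L-1)n$ appears, so universal investment is possible if and only if $L\le1$. The upper bounds hold for all cost rates. The lower bounds assume that all assets but one share a cost rate and that a one-period price move can exceed the cost of a round trip. They hold even for policies that share a single convex no-trade set.

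## 1 Introduction

An investment policy is universal for a comparison class if, on every market sequence, it matches the growth rate of the best member of the class. Cover (1991) found such a policy for the constant rebalanced portfolios, and Ordentlich and Cover (1998) computed the minimax regret, i.e. the smallest worst-case shortfall in log-wealth. Blum and Kalai (1999) and Kozat and Singer (2011) added transaction costs. In frictionless markets, Cuchiero et al. (2019) enlarged the class to Lipschitz functions of the market weights; see also Allan et al. (2023). Policies of that kind all read the same external signal. Nearby policies therefore hold nearby portfolios, and any finite Lipschitz constant can be accommodated.

When trading is costly, a good policy also looks at the portfolio it currently holds (Davis and Norman, 1990). Its output becomes its next input, and small differences between policies can accumulate. Iyengar (2004) showed that they do not accumulate for two-asset interval policies, and obtained regret at most $2\log n+O(1)$ against each nondegenerate interior interval. He identified two obstacles to going further: the portfolio process may fail to be continuous in the policy, and the class may be too large. Later work on interval policies, such as Tunc et al. (2013), also concerns two assets. We know of no earlier minimax rate for a nonparametric class of such feedback policies.

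We show how far Iyengar's theorem extends along the scale of Lipschitz policies. Interval policies are nonexpansive in the log-odds of the portfolio, and the $m$-asset version of this distance is Hilbert's projective metric. Let $R_n(L)$ be the minimax regret against all stationary policies that are $L$-Lipschitz in this metric and take values in a fixed ball. Under Assumptions 1 and 2 below, for large $n$ and uniformly in $1\le L\le2$,

$$
R_n(L)\asymp\psi_n+(L-1)n,\qquad
\psi_n=\begin{cases}n^{1/3}(\log n)^{2/3},&m=2,\\ n^{1-\frac{2}{3(m-1)}},&m\ge3.\end{cases}\tag{1}
$$

Thus all nonexpansive policies can be matched at once, for any number of assets. Allowing any fixed amount of expansion makes this impossible, already for two assets.

It is useful to compare (1) with prediction from an external signal. For Lipschitz functions of a $d$-dimensional signal the regret is, up to logarithms, at most $n^{1/3}$ for $d=1$ and $n^{1-1/d}$ for $d\ge2$ (Rakhlin and Sridharan, 2014; Jia et al., 2025). We obtain these upper bounds, with $d=m-1$, for every fixed $L<1$. The rate at $L=1$ is strictly larger: with three assets it is $n^{2/3}$, against $O(n^{1/2}\log n)$. The reason is that a nonexpansive policy can add up a tiny bias over many periods. Dogariu et al. (2025) also study nonexpansive dynamics, but for predicting observations generated by such a system.

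Several of our tools are known. We use superhedging duality under transaction costs (Jouini and Kallal, 1995; see Benedetti et al., 2013, for markets without short sales). We also use chaining for the sum of Shtarkov (1987), which goes back to Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001), with sequential covers as in Han et al. (2013) and Jia et al. (2025). We prove the versions we need. The new steps are a continuity lemma that compares two policies only on the walls of a grid, and a market that amplifies a policy's hidden parameters and then reveals them.

Section 2 describes the market and the comparison class. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists some open issues.

## 2 Market model

There are $m=d+1\ge2$ assets. The price relatives in period $t$ form a vector $x_t\in(0,\infty)^m$. The sequence $x_1^n=(x_1,\dots,x_n)$ is arbitrary, apart from the following condition.

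**Assumption 1** *For a fixed $\bar r>1$, we have $x_t(i)/x_t(j)\le\bar r$ for all $t,i,j$.*

A portfolio is a probability vector. Buying a dollar of asset $i$ costs $1+\lambda_i$ and selling one yields $1-\lambda_i$, where $0\le\lambda_i<1$. Let $\Lambda=\prod_i[1-\lambda_i,1+\lambda_i]$. A change of dollar holdings from $k$ to $h$ is affordable exactly when $s\cdot h\le s\cdot k$ for all $s\in\Lambda$. Hence one dollar at portfolio $b$ can be turned into

$$
w(b,z)=\min_{s\in\Lambda}\frac{s\cdot b}{s\cdot z}\tag{2}
$$

dollars at portfolio $z$. The minimum is attained at any $s\in\Lambda$ that equals $1+\lambda_i$ on the assets bought and $1-\lambda_i$ on the assets sold. For $m=2$ this is the model of Iyengar (2004).

The investor starts with one dollar at the uniform portfolio $b_1$. A non-anticipating policy $\pi$ chooses $z_t$ as a function of $x_1^{t-1}$. Writing $\circ$ for the coordinatewise product, its wealth after $n$ periods is

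$$
S_n^\pi=\prod_{t=1}^n w(b_t,z_t)\,(z_t\cdot x_t),\qquad b_{t+1}=\frac{z_t\circ x_t}{z_t\cdot x_t}.
$$

By (2), any affordable sequence of holdings is dominated by the policy that uses the same proportions. Multiplying $x_t$ by a scalar does not affect ratios of wealths.

We identify an interior portfolio $b$ with the point $\log b$ of the space

$$
V=\mathbb R^m/\mathbb R\mathbf 1,\qquad \|y\|=\max_iy(i)-\min_iy(i).
$$

The induced distance is Hilbert's projective metric. The market acts on $V$ by translation by $\xi_t=\log x_t$, and $\|\xi_t\|\le\log\bar r$. A stationary policy is a map $f:V\to V$. Its corrected portfolios $\zeta^f_t=\log z_t$ satisfy

$$
\zeta_1^f=f(0),\qquad \zeta^f_{t+1}=f(\zeta^f_t+\xi_t).
$$

Fix $B>0$. For $0<L\le2$ define

$$
\mathcal F_L=\{f:\ \|f(y)\|\le B,\ \ \|f(y)-f(y')\|\le L\|y-y'\|\ \text{ for all }y,y'\}.
$$

The class $\mathcal F_1$ contains the constant rebalanced portfolios and, for $m=2$, the interval policies, provided their values lie in the ball of radius $B$. With the same proviso it contains every rule induced by an order-preserving, positively homogeneous map of the holdings (Lemmens and Nussbaum, 2012). An example is $z(i)\propto\max_j a_{ij}b(j)$, where $a_{ij}>0$, $a_{ii}=1$ and $a_{ij}a_{jk}\le a_{ik}$. This rule keeps every ratio of two holdings within a band.

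Let $S_n^*=\max_{f\in\mathcal F_L}S_n^f$; the maximum exists by the Arzelà–Ascoli theorem. The minimax regret is

$$
R_n(L)=\inf_\pi\ \sup_{x_1^n}\ \log\frac{S_n^*}{S_n^\pi},
$$

where $\pi$ is non-anticipating and $x_1^n$ satisfies Assumption 1. Throughout, $n\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$ or $L$ unless we say so.

## 3 Universal investment against nonexpansive policies

In this section the constants depend only on $m$, $B$ and $\bar r$.

Identify $V$ with $\mathbb R^d$ through the coordinates $y(i)-y(m)$, so that $|y|_\infty\le\|y\|\le2|y|_\infty$. Let $Q=[-M,M]^d$, where $M=\lceil B+\log\bar r\rceil+30$. For powers of two $\delta\le\rho\le1$, define the *walls* and their net by

$$
W=\{y\in Q:\text{ some coordinate of }y\text{ lies in }\rho\mathbb Z\},\qquad \mathcal N=W\cap\delta\mathbb Z^d .
$$

The *table* of a policy is the list of its values on $\mathcal N$, each rounded to a nearest point of $\delta\mathbb Z^d$.

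**Lemma 1** *If $f,\tilde f\in\mathcal F_L$ have the same table, then for all $y,y'\in Q$,*

$$
\|f(y)-\tilde f(y')\|\le L\max\{\|y-y'\|,4\rho\}+6\delta.\tag{3}
$$

*The logarithm of the number of tables is at most $C\rho^{-1}\log(2\rho/\delta)$ if $d=1$, and at most $C\rho^{-1}\delta^{1-d}$ if $d\ge2$.*

**Remark 1** *This result takes the place of Lemma 2 in Iyengar (2004). Between the walls the two policies may differ by order $\rho$, but only the much smaller error $\delta$ accumulates.*

**Proof:** The two policies are within $2\delta$ of each other on $\mathcal N$, and every point of $W$ is within $\delta$ of $\mathcal N$. Since $L\le2$, they are within $6\delta$ on $W$. Thus, for every $p\in W$,

$$
\|f(y)-\tilde f(y')\|\le L\big(\|y-p\|+\|p-y'\|\big)+6\delta .
$$

If the segment $[y,y']$ meets $W$, take $p$ on the segment; the bracket then equals $\|y-y'\|$. Otherwise $y$ and $y'$ lie in one grid cube of side $\rho$. Taking $p$ to be a corner of that cube makes the bracket at most $4\rho$. This proves (3).

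The first entry of a table has at most $(C/\delta)^d$ possible values. If $d=1$, there are $2M/\rho$ further entries, and each has at most $C\rho/\delta$ possible values given the preceding one. If $d\ge2$, then $\mathcal N$ has at most $C\rho^{-1}\delta^{1-d}$ points and is connected by nearest-neighbour steps of the lattice $\delta\mathbb Z^d$. Along a spanning tree, each entry has at most $C$ possible values given its parent. The stated counts follow. ■

A *tracker* is a $V$-valued sequence $g=(g_t)_{t\le n}$ in which $g_t$ is a function of $x_1^{t-1}$. A set of trackers is an *$\epsilon$-cover* if, for every $f\in\mathcal F_L$ and every market sequence, it contains a $g$ with $\max_t\|g_t-\zeta^f_t\|\le\epsilon$ on that sequence. Let $H(\epsilon)$ be the logarithm of the smallest size of an $\epsilon$-cover. Put

$$
A_n=\log n\quad(d=1),\qquad A_n=n^{1-1/d}\quad(d\ge2),
$$

so that $\psi_n=n^{1/3}A_n^{2/3}$.

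**Lemma 2** *Let $L=1+\eta$ with $0\le\eta\le1$. Then $H(\epsilon)\le C(A_n/\epsilon+\eta n)$ for all $0<\epsilon\le1$.*

**Proof:** We simulate a representative policy and correct its state periodically, as is done in estimation over a channel of limited rate (Tatikonda and Mitter, 2004).

Choose one representative $\tilde f\in\mathcal F_L$ for each table. Let $T=\lfloor\min\{\rho/\delta,1/\eta\}\rfloor\ge1$. Let $\mathcal D$ be a $4\rho$-net of the ball of radius $30\rho$, with $|\mathcal D|\le C$. Consider all trackers

$$
g_t=\tilde f(g_{t-1}+\xi_{t-1})+c_t,\qquad g_0=\xi_0=0,
$$

where $c_t\in\mathcal D$ if $T$ divides $t$, and $c_t=0$ otherwise.

Fix $f$ and a market sequence, and let $\tilde f$ have the same table as $f$. Suppose the error $\|g_t-\zeta_t^f\|$ is at most $4\rho$ at some multiple of $T$. This holds at $t=0$, with $\zeta_0^f=0$. By (3) and induction, the error $j\le T$ periods later, before any correction, is at most

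$$
L^j(4\rho+6j\delta)\le10e\rho<30\rho .
$$

The same induction keeps all arguments of $f$ and $\tilde f$ in $Q$. At the next multiple of $T$, some element of $\mathcal D$ brings the error back to at most $4\rho$. Therefore

$$
H(30\rho)\le\log(\text{number of tables})+Cn(\delta/\rho+\eta).
$$

For $d=1$ take $\delta\in(\rho/2n,\rho/n]$. For $d\ge2$ take $\delta\in(n^{-1/d}/2,n^{-1/d}]$. Whenever $\rho\ge\delta$, Lemma 1 gives

$$
H(30\rho)\le C(A_n/\rho+\eta n).\tag{4}
$$

If $d\ge2$ and $\rho<\delta$, start from a $30\delta$-cover and add to each $g_t$ an arbitrary point of a $30\rho$-net of the ball of radius $30\delta$. This increases the logarithm of the size by at most $nd\log(3\delta/\rho)\le3dA_n/\rho$, so (4) still holds. Finally, take $\rho\in(\epsilon/60,\epsilon/30]$. ■

Dividing the initial dollar among the trackers of an $\epsilon$-cover gives a bound with a term of order $n\epsilon$. The next lemma replaces it by $n\epsilon^2$, although transaction costs are of first order in the size of a trade.

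**Lemma 3** *Let $\epsilon>0$, $\epsilon_k=2^{-k}\epsilon$ and $H_k=H(\epsilon_k)$. If $\mu_1,\dots,\mu_K>0$ and $\sum_k1/\mu_k\le1$, then*

$$
R_n(L)\le1+H_0+12n\epsilon^2+n\epsilon_K+\sum_{k=1}^K\Big(\frac{2H_k}{\mu_k}+5n\mu_k\epsilon_k^2\Big).\tag{5}
$$

**Proof:** *(a) Reduction to a finite market.* Normalize $x_t(m)=1$, so that the price relatives lie in a compact set. By (2), the log-wealth of a fixed sequence $z_1,\dots,z_n$ is uniformly continuous in $x_1^n$, uniformly over such sequences. The same holds for $\log S_n^f$, uniformly over $f\in\mathcal F_L$. We may therefore round each $x_t$ to a sufficiently fine finite net and act on the rounded history, at a cost of at most $1$ in regret. Let $\Omega$ be the finite set of rounded sequences.

*(b) Duality.* Let $\nu$ range over the prefixes of sequences in $\Omega$. Consider the linear program whose variables are an initial capital $v$ and post-trade holdings $h_\nu\ge0$ for $|\nu|<n$. The pre-trade holdings are $k_\emptyset=vb_1$ and $k_{\nu x}=h_\nu\circ x$. We minimize $v$ subject to

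$$
s\cdot h_\nu\le s\cdot k_\nu\ \text{ for all vertices }s\text{ of }\Lambda,\qquad \mathbf 1\cdot k_\omega\ge S_n^*(\omega)\ \text{ for all }\omega\in\Omega .
$$

The program is feasible and bounded below. If $v^*$ is its value, an optimal solution gives a policy with regret at most $\log v^*$ on $\Omega$.

By linear programming duality there are vectors $Z_\nu$ in the cone generated by $\Lambda$, with $Z_\omega=q_\omega\mathbf 1$ at the leaves, such that

$$
Z_\emptyset\cdot b_1=1,\qquad Z_\nu\ge\sum_xZ_{\nu x}\circ x,\qquad v^*=\sum_\omega q_\omega S_n^*(\omega).
$$

If $Z_\nu=0$, the same holds at all descendants of $\nu$; discard these nodes. For an interior portfolio $z$ put

$$
p(x\mid\nu,z)=\frac{(Z_{\nu x}\circ x)\cdot z}{Z_\nu\cdot z},
$$

and give the remaining mass to an extra outcome that stops the process. Every one of these probabilities, including that of stopping, is a ratio of linear forms in $z$ with non-negative coefficients. Hence the support does not depend on $z$, and on the support

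$$
|\log p(\cdot\mid\nu,z)-\log p(\cdot\mid\nu,z')|\le\|\log z-\log z'\|.\tag{6}
$$

Multiplying these conditional probabilities defines a law $P_g$ for each tracker $g$, and a law $P_f$ for each policy $f$. The holdings of $f$, started from one dollar, satisfy

$$
Z_{\nu x}\cdot k_{\nu x}=(Z_\nu\cdot h_\nu)\,p(x\mid\nu,z)\le(Z_\nu\cdot k_\nu)\,p(x\mid\nu,z),
$$

where $z$ is its portfolio at $\nu$. Thus $q_\omega S_n^f(\omega)\le P_f(\omega)$.

*(c) Chaining.* Let $\mathcal C_k$ be a smallest $\epsilon_k$-cover. For $g\in\mathcal C_0$, let $M_k^g(\omega)$ be the maximum of $P_{g'}(\omega)/P_{g''}(\omega)$ over the pairs $(g',g'')\in\mathcal C_k\times\mathcal C_{k-1}$ that satisfy

$$
\|g'_t-g''_t\|\le3\epsilon_k,\qquad\|g''_t-g_t\|\le2\epsilon\tag{7}
$$

at every time along $\omega$. Set $M_k^g=0$ if there is no such pair, and on stopped paths.

For each $\omega$, approximate the best policy by a tracker from each of $\mathcal C_0,\dots,\mathcal C_K$. Telescoping, and using (6) at the last level, gives

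$$
v^*\le e^{n\epsilon_K}\sum_{g\in\mathcal C_0}\mathbf E_g\prod_{k=1}^KM_k^g .\tag{8}
$$

Consider a node at which (7) holds, and let $X$ be the one-step log-likelihood ratio of $g'$ to $g''$. By (6), $|X|\le3\epsilon_k$. By Jensen's inequality, $X$ has non-positive mean under $g''$. The one-step laws of $g$ and $g''$ are within $2(1-e^{-2\epsilon})\le4\epsilon$ in $\ell_1$, so the mean of $X$ under $g$ is at most $12\epsilon\epsilon_k$. Hoeffding's lemma then bounds the conditional mean of $e^{\mu X}$ under $g$ by $\exp(12\mu\epsilon\epsilon_k+5\mu^2\epsilon_k^2)$.

Condition (7) at time $t$ depends only on the past. Iterating the one-step bound and summing over pairs, we obtain

$$
\frac1{\mu_k}\log\mathbf E_g(M_k^g)^{\mu_k}\le\frac{2H_k}{\mu_k}+12n\epsilon\epsilon_k+5n\mu_k\epsilon_k^2 .
$$

Hölder's inequality with exponents $\mu_k$, applied in (8), yields (5). ■

The upper bound now follows by combining the last two lemmas.

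**Theorem 1** *Suppose Assumption 1 holds. For all cost rates, all $n\ge2$ and all $1\le L\le2$,*

$$
R_n(L)\le C\big(\psi_n+(L-1)n\big).
$$

**Proof:** Take $\mu_k=3^k$ in Lemma 3, use Lemma 2, and let $K\to\infty$. The series that appear have ratios $2/3$, $1/3$ and $3/4$. Hence, for $\epsilon\le1$,

$$
R_n(L)\le1+C\big(n\epsilon^2+A_n/\epsilon+(L-1)n\big).
$$

Choose $\epsilon=(A_n/n)^{1/3}$. ■

**Corollary 1** *For $L=1$ there is one non-anticipating policy whose wealth satisfies $\widehat S_n\ge e^{-C\psi_n}S_n^*$ for all $n\ge2$ and all market sequences obeying Assumption 1. In particular, it is universal for $\mathcal F_1$.*

**Proof:** For each $n\ge2$, give a fraction $1/(n(n-1))$ of the initial dollar to a policy that attains the bound of Theorem 1 at horizon $n$ and stops trading afterwards. The combined holdings are affordable, and the extra regret at time $n$ is at most $2\log n$. ■

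**Corollary 2** *Suppose Assumption 1 holds and fix $L<1$. Then $R_n(L)$ is $O(n^{1/3})$ for $d=1$, $O(n^{1/2}\log n)$ for $d=2$, and $O(n^{1-1/d})$ for $d\ge3$. The constants may depend on $L$.*

**Proof:** Two policies that are within $(1-L)\epsilon$ on $Q$ hold portfolios within $\epsilon$ at all times. When $\rho=\delta$, policies with equal tables are within $6\delta$ on all of $Q$. Lemma 1 therefore gives $H(\epsilon)=O(\epsilon^{-d})$.

With $\epsilon=n^{-1/(d+2)}$ and $\mu_k=2^{k(1+d/2)}$, the bound (5) is of order

$$
n\epsilon_K+n^{d/(d+2)}\sum_{k=0}^K2^{k(d/2-1)}.
$$

Take the first $K$ with $\epsilon_K\le n^{-1/d}$. ■

## 4 Limits to universal investment

We now show that Theorem 1 cannot be improved. The lower bound needs a market in which trading can pay for itself. Let

$$
\kappa=\log\frac{(1+\lambda_1)(1+\lambda_2)}{(1-\lambda_1)(1-\lambda_2)}
$$

be the logarithmic cost of a round trip between assets 1 and 2.

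**Assumption 2** *$\lambda_2=\dots=\lambda_m$ and $\kappa<\log\bar r$.*

The first condition is void for two assets, and both hold in a frictionless market. Assumption 2 is in force throughout this section, and constants may now depend on the cost rates.

Fix $a\in(\kappa,\log\bar r)$ and let $\mathbf e=(1,0,\dots,0)\in V$. Define

$$
\ell(y)=y(1)-\frac1d\sum_{i\ge2}y(i),\qquad U=\ker\ell .
$$

A point $v\in U$ has a representative with $v(1)=0$ and $\sum_iv(i)=0$. For this representative, both $\max_iv(i)$ and $-\min_iv(i)$ are at least $\|v\|/d$ and are attained at indices $i\ge2$. Consequently

$$
\|u\mathbf e+v\|\ge|u|+\|v\|/d\qquad(u\in\mathbb R,\ v\in U).\tag{9}
$$

We use the two price vectors

$$
s^+=(1-\lambda_1,1+\lambda_2,\dots,1+\lambda_2),\qquad s^-=(1+\lambda_1,1-\lambda_2,\dots,1-\lambda_2).
$$

They correspond to selling and to buying asset 1 against all the others. The first lemma constructs one period of a binary market that can steer a portfolio to a prescribed target.

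**Lemma 4** *There are $\gamma,c_0\in(0,1)$ with the following property. Let $s\in\{s^+,s^-\}$, $|u|\le\gamma$ and $\|y-a\mathbf e\|\le\gamma$. Then there are price relatives $x^+,x^-$ satisfying Assumption 1 such that:*

*(a) $s^+\circ x^++s^-\circ x^-=s$.*

*(b) $u\mathbf e+\log x^+=y$ and $u\mathbf e+\log x^-\in-a\mathbf e+U$.*

*(c) The function $p(u')=\dfrac{(s^+\circ x^+)\cdot z}{s\cdot z}$, where $\log z=u'\mathbf e$, satisfies $p\ge c_0$ and $p'\ge c_0$ on $[-\gamma,\gamma]$.*

*(d) If $\log b=(u+D)\mathbf e+\log x^\pm$ and $\log z=u'\mathbf e$, with $|D|,|u'|\le\gamma$, then $w(b,z)=(s^\pm\cdot b)/(s^\pm\cdot z)$.*

**Proof:** For $q\in(0,1)^m$ define $x^\pm$ by $s^+\circ x^+=q\circ s$ and $s^-\circ x^-=(\mathbf 1-q)\circ s$. Then (a) holds.

First let $u=0$ and $y=a\mathbf e$, and look for $q=(q_1,q_2,\dots,q_2)$. Condition (b) reads

$$
\Big(\frac{q_1}{q_2},\frac{1-q_1}{1-q_2}\Big)=
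\begin{cases}(e^a,\ e^{\kappa-a}),&s=s^+,\\(e^{a-\kappa},\ e^{-a}),&s=s^-.\end{cases}
$$

In both cases the first ratio exceeds $1$ and the second is less than $1$. So there is a solution with $0<q_2<q_1<1$. For this solution $\|\log x^\pm\|=a<\log\bar r$.

For nearby $(u,y)$, the first part of (b) determines $q$ up to a scalar factor. The second part is the single equation $\ell(\log x^-)=-a-u$. At the solution just found, the derivative of its left side with respect to the scalar factor is

$$
\frac{q_2}{1-q_2}-\frac{q_1}{1-q_1}\ne0 .
$$

The implicit function theorem gives a solution that is continuous in $(u,y)$. This proves (b) and Assumption 1 for small $\gamma$.

Let $\bar q$ be the mean of $q(2),\dots,q(m)$. Then

$$
p(u')=\bar q+(q(1)-\bar q)\frac{s(1)e^{u'}}{s(1)e^{u'}+d\,s(2)},
$$

and (c) follows from $q_1>q_2>0$ and continuity.

Finally, the trade from $a\mathbf e$ to $0$ sells a positive amount of asset 1 and buys a positive amount of each other asset. The trade from $-a\mathbf e$ to $0$ does the reverse. Since $w$ is continuous, nearby trades have the same signs. This gives (d) for small $\gamma$. ■

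Let $\beta=\min\{B,a/4\}$ and $I=\{u\mathbf e:|u|\le\beta\}$. The portfolios in $I$ form a line segment in the simplex. Let $\mathcal F_L^I$ consist of the policies in $\mathcal F_L$ that map $V$ into $I$ and fix every point of $I$. They all have no-trade set $I$ and differ only in where they send the other portfolios. Put $\epsilon_0=\min\{\gamma/40,\beta/6\}$.

**Lemma 5** *Let $0<\epsilon\le\epsilon_0$ and $0<\bar\theta\le2\epsilon$. There is a set $\mathcal Y$ of at least $c\,\epsilon^{-1}\bar\theta^{\,1-d}$ points, all within $\gamma$ of $a\mathbf e$, with the following property. For every $L\in[1,2]$ and all numbers $|\theta_y|\le\bar\theta$, $y\in\mathcal Y$, some $f\in\mathcal F_L^I$ satisfies*

$$
f(y+D\mathbf e)=(\theta_y+LD)\mathbf e,\qquad f(a\mathbf e+D\mathbf e)=f(-a\mathbf e+v+D\mathbf e)=D\mathbf e\tag{10}
$$

*for all $y\in\mathcal Y$, $v\in U$ and $|D|\le2\epsilon$.*

**Remark 2** *We call the points of $\mathcal Y$ registers. A visit to register $y$ adds the hidden number $\theta_y$ to the displacement of the portfolio, and the other two moves in (10) preserve the displacement. Inequality (9) is what allows registers to be packed at spacing of order $\bar\theta$ in $d-1$ directions.*

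**Proof:** Let $\mathcal A$ be a maximal $2d\bar\theta$-separated subset of the ball of radius $\gamma/2$ in $U$. By volume, $|\mathcal A|\ge c\,\bar\theta^{\,1-d}$; for $d=1$ it is $\{0\}$. Let

$$
\mathcal Y=\{(a+20i\epsilon)\mathbf e+v:\ i\in\mathbb Z,\ 1\le i\le\gamma/(40\epsilon),\ v\in\mathcal A\}.
$$

Write $f=F\mathbf e$. Define the real function $F$ by (10) on the pieces listed there, and by $F(u\mathbf e)=u$ on $I$. On the pieces in (10) we have $|F|\le6\epsilon\le\beta$. We check that $F$ is $L$-Lipschitz, using (9) in each case.

(a) For two points on the same piece, the values of $F$ differ by at most $L$ times the difference in $\ell$.

(b) For two registers with the same $i$ and with $v\ne v'$, the values differ by at most $L|D-D'|+2\bar\theta\le L(|D-D'|+\|v-v'\|/d)$.

(c) For any other two pieces in (10), the values of $\ell$ differ by at least $16\epsilon$ and those of $F$ by at most $12\epsilon$.

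(d) Between $I$ and a piece in (10), the values of $\ell$ differ by at least $a-2\epsilon-\beta\ge2\beta$ and those of $F$ by at most $2\beta$.

A real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension to the whole space (McShane, 1934). Extend $F$ to $V$ and truncate it to $[-\beta,\beta]$. ■

Next we construct a market that reads the hidden numbers one digit at a time. Let $G_0=0$ and $G_j=1+L+\dots+L^{j-1}$.

**Lemma 6** *Let $L\in[1,2]$, and let $T$ be an integer with $\epsilon:=3/(c_0\sqrt T)\le\epsilon_0$. Let the integers $0=j_0<j_1<\dots<j_K$ satisfy*

$$
j_k-j_{k-1}\le c_0T/2,\qquad G_{j_k}\ge3G_{j_{k-1}}.\tag{11}
$$

*Suppose Lemma 5, with $\bar\theta=2\epsilon/G_{j_1}$, supplies at least $J$ registers. Let $N=JK$ and $n\ge2TN$. Then there is a random pair $(f,x_1^n)$, with $f\in\mathcal F_L^I$ and $x_1^n$ satisfying Assumption 1, such that every non-anticipating policy $\pi$ has*

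$$
\mathbf E\big[S_n^\pi/S_n^f\big]\le e^\kappa(2/3)^N.\tag{12}
$$

*If $J=1$ and $K=\infty$, a single random pair $(f,x_1^\infty)$ satisfies (12) at $n=2TN$ for every $N\ge1$.*

**Proof:** *(a) The policies.* Select $J$ registers. For an array of digits $\sigma_{y,k}\in\{-1,1\}$ put

$$
\theta_y=\sum_{k=1}^K\sigma_{y,k}\,\frac{\epsilon}{G_{j_k}}
$$

at the selected registers, and $\theta_y=0$ at the others. By (11), $|\theta_y|\le\bar\theta$. Let $f_\sigma$ be the policy given by Lemma 5.

*(b) The market.* We define a binary tree of market sequences that does not depend on $\sigma$. Its paths are indexed by outcomes $\omega_t\in\{+,-\}$. Let $s_1=s^+$ and $s_{t+1}=s^{\omega_t}$. The market keeps a reference value $u$ and estimates $\hat\theta_y$, all initially zero.

In period $t$ the market picks a target, which is either a register or $a\mathbf e$. It applies Lemma 4 to $s_t$, the current reference value $u_t$ and this target, and sets $x_t=x^{\omega_t}$. Let $p_t$ be the function in Lemma 4(c). A period with target $y\in\mathcal Y$ and outcome $+$ is a *visit* to $y$. After a visit the reference value is set to $\hat\theta_y$. After any other period it is set to $0$.

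The selected registers are treated one after another. Register $y$ receives $K$ consecutive blocks of $2T$ periods, and its $k$-th block runs as follows.

- *Loading.* In the first $T$ periods the target is $y$ as long as the total number of visits to $y$ is below $j_k$, and $a\mathbf e$ otherwise.
- *Reading.* In the next $T$ periods the target is $a\mathbf e$. Let $\hat\sigma$ be the sign of $\sum_t\big(\mathbf 1\{\omega_t=+\}-p_t(u_t)\big)$ over these periods, with ties counted as $1$.
- *Updating.* At the end of the block, add $\hat\sigma\epsilon/G_{j_k}$ to $\hat\theta_y$ and add $\hat\sigma\epsilon$ to the reference value.

Any periods left after the last block have target $a\mathbf e$. On every path $|u_t|\le2\epsilon$, so Lemma 4 always applies. Call a block *correct for $\sigma$* if the number of visits reaches $j_k$ and $\hat\sigma=\sigma_{y,k}$.

*(c) The portfolios of $f_\sigma$.* Write $\zeta_t^{f_\sigma}=(u_t+D_t)\mathbf e$. Suppose all blocks before the $k$-th block of register $y$ are correct. We claim that throughout this block

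$$
D_t=G_j\,(\theta_y-\hat\theta_y),\tag{13}
$$

where $j\le j_k$ is the number of visits to $y$ so far.

The earlier digits were read correctly, so (11) gives

$$
\big|G_{j_k}(\theta_y-\hat\theta_y)-\sigma_{y,k}\,\epsilon\big|\le\epsilon/2.\tag{14}
$$

Thus (13) implies $|D_t|\le3\epsilon/2$. By Lemma 4(b), the next pre-trade portfolio is then displaced by $D_t\mathbf e$ from the target or from a point of $-a\mathbf e+U$, and (10) applies. A visit replaces $D_t$ by $LD_t+\theta_y-\hat\theta_y$, which is (13) with $j+1$ in place of $j$. Any other period leaves $D_t$ unchanged.

The update at the end of a correct block subtracts $\hat\sigma\epsilon$ from both sides of (13). After $K$ correct blocks we have $\hat\theta_y=\theta_y$, so the next register starts with $D_t=0$, as the first one does. This proves the claim by induction. If all blocks are correct, $D_t=0$ in the leftover periods.

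*(d) Wealth as likelihood.* By Lemma 4(a), every policy $\pi$ defines a probability on the paths:

$$
P_\pi(\omega)=\prod_{t=1}^n\frac{(s_{t+1}\circ x_t)\cdot z_t}{s_t\cdot z_t}.
$$

Using $w(b_t,z_t)\le(s_t\cdot b_t)/(s_t\cdot z_t)$ and telescoping, we get

$$
S_n^\pi\,(s_{n+1}\cdot b_{n+1})\le(s_1\cdot b_1)\,P_\pi(\omega).
$$

Write $P_\sigma$ for the probability defined by $f_\sigma$. On a path whose blocks are all correct for $\sigma$, this policy attains equality: it does not trade in period 1, and Lemma 4(d) applies to all its later trades. The coordinates of $s^\pm$ differ by a factor of at most $e^\kappa$. On such a path, therefore,

$$
S_n^\pi/S_n^{f_\sigma}\le e^\kappa P_\pi(\omega)/P_\sigma(\omega).\tag{15}
$$

*(e) Each block is likely to be correct.* Work under $P_\sigma$, and condition on a history up to the start of a block in which all earlier blocks are correct. The conditional probability of $+$ in period $t$ is $p_t(u_t+D_t)\ge c_0$. Over $T$ periods, the martingale

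$$
\sum_t\big(\mathbf 1\{\omega_t=+\}-p_t(u_t+D_t)\big)
$$

has variance at most $T/4$.

Loading can fail only if fewer than $c_0T/2$ of its outcomes are $+$. By Chebyshev's inequality this has probability at most $1/(c_0^2T)\le1/9$.

If loading succeeds, then (13), (14) and Lemma 4(c) give

$$
\sigma_{y,k}\big(p_t(u_t+D_t)-p_t(u_t)\big)\ge c_0\epsilon/2
$$

in every reading period. The digit is then misread with probability at most $1/(c_0^2\epsilon^2T)=1/9$. Hence the block is correct with conditional probability at least $3/4$.

*(f) The random pair.* Draw the digits of $\sigma$ independently and uniformly, and let $f=f_\sigma$. Draw the path block by block from $P_\sigma$, conditioning each block on being correct. Given $\sigma$, the resulting law of the path is at most $(4/3)^NP_\sigma$. A path determines the $N$ digits read along it, so it is correct for a set of $\sigma$ of probability at most $2^{-N}$. By (15),

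$$
\mathbf E\big[S_n^\pi/S_n^f\big]\le e^\kappa(4/3)^N2^{-N}\sum_\omega P_\pi(\omega)=e^\kappa(2/3)^N .
$$

When $J=1$ and $K=\infty$, the construction does not depend on a horizon, and the same computation applies to its first $N$ blocks. ■

Three choices of the parameters in Lemma 6 give the main result.

**Theorem 2** *Suppose Assumptions 1 and 2 hold. There are constants $c,C,n_0>0$ such that for all $n\ge n_0$ and $1\le L\le2$,*

$$
c\big(\psi_n+(L-1)n\big)\le R_n(L)\le C\big(\psi_n+(L-1)n\big).
$$

*The lower bound remains valid when the comparison class is reduced to $\mathcal F_L^I$.*

**Proof:** The upper bound is Theorem 1. By (12), each admissible choice of parameters gives the lower bound $N\log(3/2)-\kappa$. Since $\mathcal F_1^I\subset\mathcal F_L^I$, we may use $L=1$, and hence $G_j=j$, in the first two cases.

(a) *Three or more assets: many registers with one digit each.* Let

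$$
T=\lceil n^{2/(3d)}\rceil,\qquad K=1,\qquad j_1=\lfloor c_0T/2\rfloor .
$$

Then $\epsilon\asymp T^{-1/2}$ and $\bar\theta\asymp T^{-3/2}$. Lemma 5 supplies at least $cT^{3d/2-1}\ge cn/T$ registers, and the horizon has room for $\lfloor n/2T\rfloor$ of them. So we can take $N\ge cn/T\ge c\psi_n$.

(b) *Two assets: logarithmically many digits per register.* Let

$$
T=\lceil(n/\log n)^{2/3}\rceil,\qquad j_k=3^{k-1},
$$

and let $K$ be the largest integer with $j_K\le c_0T/2$. Then $K\asymp\log n$. Both the number of available registers and $\lfloor n/(2TK)\rfloor$ are at least $c(n/\log n)^{1/3}$. So we can take $N\ge c(n/\log n)^{1/3}\log n=c\psi_n$.

(c) *Expanding policies: one register with many digits.* Let $L=1+\eta$ with $0<\eta\le1$, and put

$$
h=\lceil2/\eta\rceil,\qquad j_k=kh,\qquad T=\lceil C_1/\eta\rceil .
$$

Choose the constant $C_1$ so large that $\epsilon\le\epsilon_0$ and $h\le c_0T/2$ for every such $\eta$. Since $G_{j+h}\ge L^hG_j\ge3G_j$, condition (11) holds. If $n\ge2T$, take $J=1$ and $N=K=\lfloor n/2T\rfloor\ge c\eta n$. If $n<2T$, then $\eta n$ is bounded by a constant.

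Taking the larger of the bound from (c) and the bound from (a) or (b) proves the theorem, with $n_0$ independent of $L$. ■

The failure for $L>1$ also occurs in the asymptotic sense used by Iyengar (2004), on a single market sequence and against a single policy.

**Corollary 3** *Suppose Assumption 2 holds and $1<L\le2$. For every non-anticipating policy $\pi$ there are a policy $f\in\mathcal F_L^I$ and a sequence $x_1^\infty$ satisfying Assumption 1 such that*

$$
\limsup_{n\to\infty}\frac1n\log\frac{S_n^\pi}{S_n^f}\le-c(L-1).
$$

*Together with Corollary 1, this shows that $\mathcal F_L$ admits a universal policy if and only if $L\le1$.*

**Proof:** Use the parameters of case (c) with $K=\infty$. By (12) and Markov's inequality, the wealth ratio at time $2TN$ exceeds $(3/4)^N$ with probability at most $e^\kappa(8/9)^N$. By the Borel–Cantelli lemma, for almost every $(f,x_1^\infty)$ this happens only finitely often. The ratio changes by a bounded factor in each period. The limit superior is therefore at most $-\log(4/3)/(2T)\le-c(L-1)$. ■

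## 5 Conclusion

With bounded price moves and target portfolios bounded away from the boundary, universal investment under proportional costs extends from two-asset interval policies to all nonexpansive stationary policies in any number of assets. Under Assumption 2 the price of this extension has exact order $\psi_n$, and no larger Lipschitz constant can be allowed.

Iyengar (2004) proposed convexity of the no-trade sets as a route to a multi-asset theorem. All the policies in our lower bound share one convex no-trade set, so any such theorem must also restrict the rule by which portfolios are corrected. Our examples do not use nearest-point corrections, and they do not decide the question for that particular rule.

Several issues are not settled here. The policy of Theorem 1 comes from a very large linear program and is not efficient. We do not claim that $\mathcal F_1$ contains growth optimal policies for IID markets with three or more assets. For $L<1$ we have proved only upper bounds. Finally, we do not know whether the rate (1) persists when a round trip costs more than any one-period price move.
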